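# How Long Does Dry Friction Take to Stop an Oscillator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a continuous sublinear function on a Hilbert space, with $\Phi\ge\alpha|\cdot|$ and $\alpha>0$. Let $f$ be a convex potential with $L$-Lipschitz gradient. We look for a priori bounds on the time $T$ at which a solution of
$$(S)\qquad \ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0,\qquad t\ge0,$$
comes to permanent rest. No condition is imposed on the limit force. Put $\rho=3+\sqrt{2LE_0}/\alpha$, where $E_0$ is the initial energy. If $f$ is a nonnegative quadratic form, then $\sqrt L\,T\le c\rho^2\log^7\rho$ with an absolute constant $c$, and the exponent $2$ is optimal. If $f$ is strongly convex on $\mathbb R^n$, then $\sqrt L\,T\le c^n\rho\log\rho$, where $c$ depends only on the condition number. In this second class $T$ can be exponential in $n$, and it can be infinite in infinite dimension. The dimension-free bound breaks down when the relative nonlinearity of the spring is of order $1/\rho$.

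**Keywords:** differential inclusion, dry friction, stopping time, dimension-free estimates.

## 1. Introduction and notation

In what follows, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and closed unit ball $\mathbb B$. The *stopping time* of a solution of $(S)$ is
$$T=\inf\{t\ge0:\ \dot x=0\text{ on }[t,+\infty[\,\}\in[0,+\infty].$$

Suppose that $H=\mathbb R^n$ and $0\in\operatorname{int}\partial\Phi(0)$. Adly, Attouch and Cabot (2006) proved that every trajectory converges to an equilibrium $x_\infty$, and that $T$ is finite if $-\nabla f(x_\infty)$ is interior to $\partial\Phi(0)$. They also pointed to systems with infinitely many degrees of freedom as a direction for further work. Cabot (2008) examined the boundary case. Under further hypotheses, he obtained an alternative between finite time and exponential convergence, and finite time convergence for $\Phi=a|\cdot|+b|\cdot|^2/2$ with small $b$. Coupled oscillators were studied by Díaz and Millot (2003), wave equations by Baji, Cabot and Díaz (2007), and Hessian-driven damping in Hilbert spaces by Adly and Attouch (2021) and Adly (2026).

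The general estimates of $T$ that we know of involve two quantities: the distance from the limit force to the boundary of $\partial\Phi(0)$, and the time after which the force stays close to its limit. See, for instance, (Adly, 2026, Theorem 2.12 and Remark 2.13). Neither quantity is known before the motion has been computed. This leads to the following question.

*Can $T$ be bounded in terms of the initial energy, and must the bound grow with the number of degrees of freedom?*

With a viscous term, $T$ may already be infinite in dimension one (Adly et al., 2006). We therefore consider purely dry friction, which means that $\Phi$ is positively homogeneous. The shape of $\partial\Phi(0)$ is arbitrary. The answer depends on the spring.

- For linear springs, possibly degenerate, there is a bound independent of the dimension (Theorem 4). A chain of sliding blocks shows that it is optimal up to a logarithmic factor. The bound extends to strongly convex potentials that are nearly quadratic and, with an additional term, to those with a Lipschitz Hessian.
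- For strongly convex potentials with Lipschitz gradient on $\mathbb R^n$, there is a bound exponential in $n$ (Theorem 2). Exponential growth does occur, and in infinite dimension the motion may last forever (Theorem 5).

We do not determine the best logarithmic factors or the best base of the exponential. The vibrating string, for which Haraux (2026) gives a lower bound on $T$, lies outside our hypotheses.

Section 2 contains the chain of blocks and the standing assumptions. The theorems are in Section 3. The proof of the key dimension-free estimate is deferred to Section 4.

## 2. The inclusion $(S)$ with purely dry friction

### 2.1 A mechanical example

Place $n$ unit masses on a rough line. Each one is tied by linear springs to its neighbours and to a fixed support. We take
$$\Phi(v)=\sum_i|v_i|,\qquad f(x)=\tfrac12\langle Ax,x\rangle,\qquad (Ax)_i=x_i-\tfrac14(x_{i-1}+x_{i+1}),$$
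where coordinates of index $0$ or $n+1$ are zero. Thus $\frac12\le A\le\frac32$.

Given preloads $p\in[0,1]^n$, the point $-A^{-1}p$ is an equilibrium. We start there with velocity $(\epsilon,0,\dots,0)$, where $0<\epsilon\le1/4$. We claim that, however small $\epsilon$ is, $p$ can be chosen so that
$$T\ge3(n-1),\qquad\text{while}\qquad |\dot x(0)|^2+2f(x(0))\le2n+1.\tag{1}$$
The second inequality holds for every $p$.

The displacement $z=x-x(0)$ satisfies $\ddot z_i+\operatorname{Sgn}(\dot z_i)\ni p_i-(Az)_i$. The quantity $|\dot z|^2+\langle Az,z\rangle$ is nonincreasing, so $|z|<1$ and $|Az|<1$. Hence no block moves backward, and a block $i\ge2$ with $p_i=0$ never moves.

Let $i\ge2$, and let $]a,b[$ be a bounded maximal interval on which $u=\dot z_i$ is positive. On this interval $\ddot u+u=\frac14(\dot z_{i-1}+\dot z_{i+1})\ge0$, and $u(a)=u(b)=0$. Testing against $\sin\frac{\pi(t-a)}{b-a}$ gives $b-a\ge\pi$.

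Start with $p=0$ and $t_1=0$. Suppose that $p_1,\dots,p_i$ have been chosen, the other preloads being zero, and that $\dot z_i(t_i)>0$. Set $p_{i+1}=1-z_i(t_i)/4$. The motion on $[0,t_i]$ is unchanged, because the force on block $i+1$ stays in $[0,1]$ there. This block cannot remain at rest afterwards, since the force on it would exceed $1$. It therefore slides for a time at least $\pi$, and $\dot z_{i+1}(t_{i+1})>0$ for some $t_{i+1}\ge t_i+3$. Induction proves (1).

### 2.2 Standing assumptions

We always assume:

$(\mathcal H_\Phi)$ $\Phi:H\to\mathbb R$ is convex, continuous and positively homogeneous of degree one, and $\Phi\ge\alpha|\cdot|$ for some $\alpha>0$.

Then $\Phi$ is the support function of the closed bounded convex set $C=\partial\Phi(0)\supset\alpha\mathbb B$, and $\partial\Phi(v)=\{\xi\in C:\langle\xi,v\rangle=\Phi(v)\}$. The potential satisfies **one** of the following conditions, with $L>0$.

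$(\mathcal H_f-i)$ $f(x)=\frac12\langle Ax,x\rangle$, where $A$ is self-adjoint and $0\le A\le L$. In this case we set $\kappa=1$ by convention.

$(\mathcal H_f-ii)$ $f$ is of class $\mathcal C^1$, $\nabla f$ is $L$-Lipschitz, and $f-\frac L{2\kappa}|\cdot|^2$ is convex for some $\kappa\ge1$.

The letter $c$ denotes positive constants that **depend only on $\kappa$** and may change from line to line.

In phase space, $(S)$ is a Lipschitz perturbation of a maximal monotone evolution. Each Cauchy problem therefore has a unique global solution with $\dot x$ locally Lipschitz (Brézis, 1973, Chapter III). We put
$$E_0=\tfrac12|\dot x(0)|^2+f(x(0))-\min f,\qquad \rho=3+\frac{\sqrt{2LE_0}}\alpha .$$
Replacing $x(t)$ by $(L/\alpha)\,x(t/\sqrt L)$ gives a system with $\alpha=L=1$, the same $\rho$ and $\kappa$, and stopping time $\sqrt L\,T$. **In Section 3.1, in Proposition 3 and in the proofs of the upper bounds, we take $\alpha=L=1$.**

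## 3. Estimates of the stopping time

### 3.1 Preliminary decay estimates

Write $v=\dot x$ and $\xi=-\dot v-\nabla f(x)\in\partial\Phi(v)$. As in (Adly et al., 2006), the energy identity gives $\int_0^\infty|v|\le E_0$, so $x(t)$ has a strong limit $x_\infty$. The energy converges, hence so does $|v|$, and its limit is zero. Averaging $\xi$ over $[t,t+1]$ and letting $t\to\infty$ shows that $\xi_\infty:=-\nabla f(x_\infty)\in C$.

We recentre the system at its limit. Set
$$y=x-x_\infty,\qquad \eta=\xi-\xi_\infty,\qquad \Psi=\Phi-\langle\xi_\infty,\cdot\rangle\ge0,$$
$$g(y)=f(x_\infty+y)-f(x_\infty)+\langle\xi_\infty,y\rangle\ge0 .$$
Almost everywhere we have $\dot v+\eta+\nabla g(y)=0$, $\eta\in\partial\Psi(v)$, and
$$\langle\zeta,v(t)\rangle\le\langle\eta(t),v(t)\rangle=\Psi(v(t))\qquad\text{for all }\zeta\in C-\xi_\infty.\tag{2}$$
In particular, $\zeta$ may be the value of $\eta$ at another time.

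We shall use three nonincreasing functions:
$$D(t)=\big(|v(t)|^2+2g(y(t))\big)^{1/2},\qquad \sigma(t)=\int_t^\infty|v|,\qquad \omega(t)=\operatorname*{ess\,sup}_{s\ge t}|\eta(s)|.$$
Since $(D^2)'=-2\Psi(v)$, we have $D(t)^2=2\int_t^\infty\Psi(v)$. Both $D$ and $\sigma$ are positive exactly on $[0,T[$. The inequalities $|\nabla g(y)|^2\le2g(y)\le|y|^2$ give
$$\max(|v|,|\nabla g(y)|)\le D\le|v|+|y|,\qquad |y|\le\sigma.\tag{3}$$
We also have
$$|\xi_\infty|\le\rho,\qquad |\langle\xi_\infty,y\rangle|\le\sqrt\kappa\,\rho D,\qquad D(0)\le c\rho.\tag{4}$$
The first bound follows from $|\nabla f|^2\le2(f-\min f)$. Under $(\mathcal H_f-i)$, the others follow from $|A^{1/2}x(t)|\le\rho$ and $2g(y)=|A^{1/2}y|^2$. Under $(\mathcal H_f-ii)$, they follow from $|y|\le\sqrt\kappa D$ and $|x(t)-\operatorname{argmin}f|\le\sqrt\kappa\rho$.

**PROPOSITION 1.** *For every $t\ge0$:*

(i) *$\sigma(t)\le c\rho D(t)$ and $\int_t^\infty D^2\le6\kappa D(t)\sigma(t)$.*

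(ii) *$D(t+c\rho)\le D(t)/2$.*

(iii) *If $0<h\le1$, then $D(t+h)\le2\sigma(t)/h$ and $\omega(t+h)\le5D(t)/h$. Consequently $\omega(t+2h)\le10(1+h^{-2})\sigma(t)$ for all $h>0$.*

(iv) *$\int_t^\infty D\le c\,\sigma(t)\log\rho$.*

*Proof.* (i) Integrating $|v|\le\Psi(v)+\langle\xi_\infty,v\rangle$ gives $\sigma\le D^2/2-\langle\xi_\infty,y\rangle$. By (4), this is at most $c\rho D$.

Next take $\zeta=\eta(t)$ in (2) and integrate over $[t,+\infty[$. For almost every $t$ we get
$$\langle\dot v+\nabla g(y),y\rangle\le\tfrac12|v|^2+g(y).$$
Under either hypothesis on $f$, we have $\langle\nabla g(y),y\rangle\ge(1+1/\kappa)g(y)$. Hence
$$g(y)/\kappa\le\tfrac32|v|^2-\tfrac d{dt}\langle v,y\rangle .$$
Both $\int_t^\infty|v|^2$ and $|\langle v(t),y(t)\rangle|$ are at most $D(t)\sigma(t)$. So $\int_t^\infty2g(y)\le5\kappa D(t)\sigma(t)$, which proves (i).

(ii) By (i), $sD(t+s)^2\le c\rho D(t)^2$ for every $s>0$.

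(iii) By (3), $hD(t+h)\le\int_t^{t+h}D\le2\sigma(t)$.

The second estimate is a form of Brézis' regularizing effect. The chain rule (Brézis, 1973, Lemma 3.3) gives, almost everywhere on $[t,+\infty[$,
$$\tfrac d{ds}\Psi(v)=\langle\eta,\dot v\rangle\le-\tfrac12|\eta|^2+\tfrac12D(t)^2 .$$
Let $t'\ge t+h$. Multiplying by $s-t'+h$ and integrating, we obtain
$$\int_{t'-h}^{t'}(s-t'+h)|\eta(s)|^2ds\le(1+h^2/2)D(t)^2 .$$
Thus $|\eta(s)|\le2D(t)/h$ for $s$ in a subset of $[t'-h,t']$ of positive measure. Monotonicity of $\partial\Phi$, applied to $v$ and its time translates, gives $|\dot v(t')|\le|\dot v(s)|+\int_s^{t'}|v|$ at points of differentiability. With (3), this yields $|\eta(t')|\le|\eta(s)|+3D(t)\le5D(t)/h$ for almost every $t'\ge t+h$.

(iv) We have seen that $\int_t^{t+1}D\le2\sigma(t)$. If $D(t+1)>0$, let $s_j\ge t+1$ be the first time at which $D=2^{-j}D(t+1)$. By (i), $(s_{j+1}-s_j)D(s_j)^2/4\le6\kappa D(s_j)\sigma(s_j)$. Using (i) again, together with $D(t+1)\le2\sigma(t)$, we find
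$$\int_{s_j}^{s_{j+1}}D\le24\kappa\,\sigma(s_j)\le c\min(1,2^{-j}\rho)\,\sigma(t).$$
It remains to sum over $j\ge0$. $\square$

### 3.2 Case of finitely many degrees of freedom

**THEOREM 2 (UNIFORM STOPPING TIME).** *Let $H=\mathbb R^n$, and assume $(\mathcal H_\Phi)$ and $(\mathcal H_f-ii)$. Then every solution of $(S)$ satisfies*
$$\sqrt L\,T\le c^n\rho\log\rho .$$

The proof shows that the motion cannot persist at a scale where $C$ looks like a cone with vertex $\xi_\infty$. The other scales are counted by a monotone volume ratio, as in the quantitative stratification of Cheeger and Naber (2013). We also use the theorem of Grünbaum (1960): a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

*Proof.* **Exceptional scales.** Put $\epsilon=10^{-3}/\sqrt\kappa$ and $K_r=\{z\in\mathbb B:\xi_\infty+rz\in C\}$. Then $K_{2r}\subset K_r\subset\mathbb B$, and $K_1\supset(\mathbb B-\xi_\infty)/(1+\rho)$. Call $r\in\{\frac12,\frac14,\dots\}$ *exceptional* if
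$$\operatorname{vol}K_{2r}\le(1-\epsilon^n/e)\operatorname{vol}K_r .$$
There are at most $e\,\epsilon^{-n}n\log(1+\rho)$ exceptional values.

Suppose that $r\in\{\frac12,\frac14,\dots\}$ is not exceptional, and let $b$ be the centroid of $K_r$. Then $(1-\epsilon)z+\epsilon b\in K_{2r}$ for every $z\in K_r$. Indeed, this point is the centroid of the body $(1-\epsilon)z+\epsilon K_r\subset K_r$. If it could be strictly separated from $K_{2r}$, Grünbaum's theorem would make $r$ exceptional.

Suppose in addition that $r\ge\omega(t)$. For almost every $s\ge t$ we may take $z=\eta(s)/r$, and then $\zeta=2(1-\epsilon)\eta(s)+2\epsilon rb$ in (2). This gives $(1-2\epsilon)\Psi(v(s))\le-2\epsilon r\langle b,v(s)\rangle$. Integration yields
$$D(t)^2\le8\epsilon r|y(t)|.\tag{5}$$

**Halving times.** We may assume $D(0)>0$. Let $t_j$ be the first time at which $D=D_j:=2^{-j}D(0)$, and put $\Delta_j=t_j-t_{j-1}$. Then $0<\Delta_j\le c\rho$ and $T=\sum_{j\ge1}\Delta_j$.

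Call $j$ *good* if $\Delta_{j+i}\le(3/2)^i\Delta_j$ for all $i\ge0$. Given any $j$, choose $i\ge0$ maximizing $(2/3)^i\Delta_{j+i}$. Then $j+i$ is good and $\Delta_j\le(2/3)^i\Delta_{j+i}$. Therefore
$$T\le3\sum_{j\text{ good}}\Delta_j .$$

Let $j$ be good and put $h_j=\min(1,\Delta_j)$. We have $|y(t_j)|\le\sum_{i\ge1}2^{1-i}D_j\Delta_{j+i}\le6\Delta_jD_j$, and also $|y(t_j)|\le\sqrt\kappa D_j$. Hence $|y(t_j)|\le6\sqrt\kappa\,h_jD_j$.

Let $r_j$ be the power of $2$ in $[10D_j/h_j,20D_j/h_j[$. Proposition 1(iii) gives $r_j\ge\omega(t_j)$. Inequality (5) at $(t_j,r_j)$ would imply $1\le960\sqrt\kappa\,\epsilon$, which is false. So either $r_j$ is exceptional or $r_j\ge1$.

**Summation.** Fix an exceptional $r$, and consider the good indices with $r_j=r$. At most one of them has $\Delta_j\ge1$. The others satisfy $10D_j/r\le\Delta_j<\min(1,20D_j/r)$, so their durations add up to at most $4$. Each exceptional value thus contributes at most $c\rho$.

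If $r_j\ge1$, then $h_j<20D_j$. At most $c\log\rho$ such indices have $\Delta_j\ge1$, and the others contribute at most $20D(0)$. Adding these contributions proves the theorem. $\square$

The dependence on $\rho$ is optimal up to the logarithm, since the amplitude of $\ddot x+\operatorname{Sgn}(\dot x)+x\ni0$ decreases by $2$ per half-period. Mere convexity would not suffice. Indeed, take $\Phi=|\cdot|$ on $\mathbb R$ and $f'(x)=\max(-1,\min(x,1))$. The data $(2,-\epsilon)$ give $T\ge1/\epsilon$.

### 3.3 Case of linear or smooth springs

The following proposition is proved in Section 4.

**PROPOSITION 3.** *There is $\varepsilon_0>0$, depending only on $\kappa$, with the following property. Under $(\mathcal H_f-i)$, let $A$ be the given operator and $\varepsilon=0$. Under $(\mathcal H_f-ii)$, let $A$ be self-adjoint with $1/\kappa\le A\le1$, and let $\varepsilon=\varepsilon_0/\rho$. Suppose that*
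$$\omega(t_0)\le\tfrac12\qquad\text{and}\qquad|\nabla g(y(t))-Ay(t)|\le\varepsilon|y(t)|\quad\text{for }t\ge t_0 .$$
*Then $T\le t_0+c\rho^2\log^7\rho$.*

**THEOREM 4 (DIMENSION-FREE STOPPING TIME).** *Let $H$ be any real Hilbert space and assume $(\mathcal H_\Phi)$.*

(a) *Under $(\mathcal H_f-i)$, every solution satisfies, with an absolute constant $c$,*
$$\sqrt L\,T\le c\,\rho^2\log^7\rho.\tag{6}$$

(b) *Under $(\mathcal H_f-ii)$, suppose that $\nabla f-A$ is $(\varepsilon_0L/\rho)$-Lipschitz for some self-adjoint $A$ with $L/\kappa\le A\le L$. Then (6) holds with $c$ depending only on $\kappa$.*

(c) *Under $(\mathcal H_f-ii)$, if $f$ is of class $\mathcal C^2$, then $T<+\infty$. If moreover $\nabla^2f$ is $\Lambda$-Lipschitz, then*
$$\sqrt L\,T\le c\rho^2\log^7\rho+c\rho\log(1+\Lambda\alpha/L^2).$$

*Proof.* By (4) and Proposition 1(ii),(iii), we have $\omega(t_0)\le1/2$ for $t_0=c\rho\log\rho$. Proposition 3 then gives (a) and (b).

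For (c), take $A=\nabla^2f(x_\infty)$. Since $\nabla g(y)-Ay=o(|y|)$, Proposition 3 applies for large $t_0$. In the Lipschitz case, the normalization turns $\Lambda$ into $\Lambda'=\Lambda\alpha/L^2$, and $|\nabla g(y)-Ay|\le\Lambda'\sqrt\kappa D|y|$. By Proposition 1(ii), we may take $t_0=c\rho\log(\rho(1+\Lambda'))$. $\square$

For the chain of Section 2.1 we have $\rho^2\le cn$ and $T\ge3(n-1)$. So the exponent $2$ in (6) is optimal. Among all initial data of that chain with $E_0\le n+1$, the supremum of $T$ lies between $3(n-1)$ and $cn\log^7(n+1)$.

### 3.4 A slightly nonlinear spring with exponentially long motion

Suppose that $f=|\cdot|^2/2$ and that the mass starts from rest. Each half-period then reflects the force $-x$ through its projection onto $C$. This is the reflection method of Motzkin and Schoenberg (1954). We perturb $f$ in order to produce a very long sequence of such half-periods.

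**THEOREM 5 (LOWER BOUND).** *There are absolute constants $c,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $n\ge c\delta^{-4}$, there exist a norm $\Phi$ and a function $f\in\mathcal C^\infty$ on $\mathbb R^n$, and a solution of $(S)$ starting from rest, such that*
$$|\cdot|\le\Phi\le\frac5\delta|\cdot|,\qquad\operatorname{Lip}(\nabla f-I)\le c\delta\le\frac12,\qquad\sqrt{2E_0}\le\frac5\delta,\tag{7}$$
*and $T\ge\exp(\delta^4n/c)$. On $H=\ell^2$, one can have (7) with $f\in\mathcal C^1$ and $T=+\infty$.*

*Proof.* **The vectors.** Let $\epsilon=\delta^2/20$ and $d=\lfloor(n-1)/5\rfloor$. By Hoeffding's inequality, two independent uniform vectors of $\{\pm d^{-1/2}\}^d$ satisfy $|\langle z,z'\rangle|>\epsilon$ with probability at most $2e^{-\epsilon^2d/2}$. Hence $\mathbb R^d$ contains $N=\lfloor e^{\epsilon^2d/4}\rfloor$ unit vectors whose mutual scalar products are at most $\epsilon$ in absolute value.

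Fix a unit vector $\mathbf e$, and place such families in five orthogonal subspaces of $\mathbf e^\perp$. Drawing from them cyclically, we obtain unit vectors $z_{-1},\dots,z_{N+2}\perp\mathbf e$. Any five consecutive ones are orthonormal, and $|\langle z_i,z_j\rangle|\le\epsilon$ for $i\ne j$. In $\ell^2$, take $N=\infty$ and an orthonormal sequence in $\mathbf e^\perp$.

Put $\theta=1/4$ and
$$w_j=z_j-z_{j+1}+\delta\mathbf e,\qquad \gamma_j=\mathbf e+\delta\sum_{l=-1}^3l\,z_{j+l},$$
$$u_j=w_j-\theta w_{j+1}=z_j-\tfrac54z_{j+1}+\tfrac14z_{j+2}+\tfrac34\delta\mathbf e .$$
Then $\langle\gamma_i,w_j\rangle=0$ for $i-1\le j\le i+2$. For small $\delta$ we have $|w_j|\le3/2$ and $|u_j|\le2$.

**The motion.** For $0\le j<N$, *stage $j$* consists of the times $t=j\pi+s$ with $0\le s<\pi$. On this stage define
$$y(t)=-\theta^j\big(\cos^2\tfrac s2\;w_j+\theta\sin^2\tfrac s2\;w_{j+1}\big).$$
Then $y$ is $\mathcal C^1$, its derivative is Lipschitz, and
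$$\dot y=\tfrac12\theta^j(\sin s)\,u_j,\qquad\ddot y+y=-\tfrac12\theta^j(w_j+\theta w_{j+1}),\qquad\tfrac15\le\theta^{-j}|y|\le\tfrac32 .$$
The lower bound comes from the components along $z_j$ and $z_{j+2}$.

**The potential.** Choose a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $]\frac18,2[$ and equal to $1$ on $[\frac15,\frac32]$. Set
$$\psi(y)=\delta\sum_{0\le i<N}\theta^i\chi(\theta^{-i}|y|)\langle\gamma_i,y\rangle,\qquad f(x)=\tfrac12|x|^2+\psi(x+4\mathbf e/\delta).$$
Each term of $\psi$ has a Hessian of norm at most $c\delta$, and each point lies in the support of at most two terms. So $\nabla\psi$ is $c\delta$-Lipschitz. When $N=\infty$, this holds across the origin as well, because $|\psi(y)|\le c\delta|y|^2$ and $|\nabla\psi(y)|\le c\delta|y|$.

For small $\delta$, the function $f$ is convex and equals $|x|^2/2$ near $0$. Hence $\min f=0$.

During stage $j$, only the terms with $|i-j|\le1$ are active. For these, $\gamma_i$ is orthogonal to $y(t)$ and to $u_j$. Hence $\psi(y(t))=0$, and
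$$\eta(t):=-\ddot y-y-\nabla\psi(y)=\tfrac12\theta^j(w_j+\theta w_{j+1})-\delta\sum_{|i-j|\le1}\theta^i\chi(\theta^{-i}|y|)\gamma_i .$$
The sum is restricted to $0\le i<N$, and the cutoff with $i=j$ equals $1$. In particular,
$$\theta^{-j}\eta(t)=\tfrac12z_j-\tfrac38z_{j+1}-\tfrac18z_{j+2}+O(\delta),\qquad|\eta(t)|\le\theta^j.\tag{8}$$

**The friction law.** Fix $k<N$. We claim that every time in stage $k$ maximizes $t\mapsto\langle\eta(t),u_k\rangle$. Let $t$ belong to stage $j$.

- If $j=k$, the value is the constant $\frac12(1-\theta^2)(2+\delta^2)\theta^k\ge\frac{15}{16}\theta^k$.
- If $j>k$, it is at most $2\theta^j\le\theta^k/2$.
- If $k-j=1,2,3,4$, then (8) shows that $\theta^{-j}\langle\eta(t),u_k\rangle$ equals $-\frac7{32},-\frac18,0,0$ respectively, up to $O(\delta)$. So the value is at most $c\delta\theta^k$.
- If $k-j\ge5$, write $\theta^{-j}\eta(t)=a\mathbf e+\sum_{i\le j+4}a_iz_i$, where $a\le\frac58\delta-\delta$ and $\sum|a_i|\le2$. Then $\theta^{-j}\langle\eta(t),u_k\rangle\le-\frac9{32}\delta^2+5\epsilon<0$.

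This proves the claim for small $\delta$.

Put $\xi(t)=4\mathbf e/\delta+\eta(t)$. Let $C$ be the closed convex hull of $\mathbb B$ and of all the points $\pm\xi(t)$, and let $\Phi$ be its support function. During stage $k$ we have $\langle\xi(t),u_k\rangle\ge3$. On $\mathbb B$, and at all the points $-\xi(s)$, the functional $\langle\cdot,u_k\rangle$ is at most $2$. By the claim, $\xi(t)$ therefore maximizes this functional over $C$. Thus $\xi(t)\in\partial\Phi(\dot y(t))$.

The function $x=y-4\mathbf e/\delta$ satisfies $\ddot x+\xi+\nabla f(x)=0$, so it solves $(S)$ on $[0,N\pi[$. Hence $T\ge N\pi$. Finally, $\mathbb B\subset C\subset(5/\delta)\mathbb B$ and $\sqrt{2E_0}=|x(0)|\le5/\delta$. $\square$

**REMARK 6.** In these examples we may take $\alpha=1$, $L=3/2$ and $\kappa=3$. Then $\rho\le c/\delta$, so $\operatorname{Lip}(\nabla f-I)\le c/\rho$. Theorem 4(b) therefore becomes false if $\varepsilon_0$ is replaced by a large constant.

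The example in $\ell^2$ is smooth except at one point, which shows that the $\mathcal C^2$ hypothesis in Theorem 4(c) cannot be dropped. For finite $N$ we have $\Lambda\le c4^N$ and $T\ge N\pi$, so logarithmic growth in $\Lambda$ is also necessary.

## 4. Proof of the dimension-free estimate

We now prove Proposition 3. Suppose that $N$ unit vectors have nonpositive mutual scalar products, and that each has a component at least $1/\rho$ in a common direction. Their sum has length between $N/\rho$ and $\sqrt N$, so $N\le\rho^2$. This is the counting argument of Novikoff (1962) for the perceptron.

We apply it to high moments of the velocity. These satisfy the sign condition only up to a shift of index, which we remove by repeated averaging. The dyadic grouping is of the kind used by James (1972) for basic sequences.

**Moments.** Let $\phi_i(s)=s^i/i!$ and
$$m_i(t)=\int_0^\infty\phi_i(s)|v(t+s)|\,ds,\qquad V_i(t)=\int_0^\infty\phi_i(s)\,v(t+s)\,ds .$$
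By Proposition 1, the functions $v$, $y$ and $\eta$ decay exponentially. This justifies the integrations by parts below.

We have $m_0=\sigma$ and $m_{i+1}(t)=\int_t^\infty m_i$. Proposition 1(i),(iv) gives $m_1\le\tau^*m_0$ with $\tau^*=c\rho\log\rho$. By repeated integration,
$$\tau_i:=m_{i+1}/m_i\le\tau^*\qquad\text{on }[0,T[ .$$
For $i\ge1$, the Cauchy–Schwarz inequality gives $m_{i+1}m_{i-1}/m_i^2\ge i/(i+1)$. Hence
$$\dot\tau_i=\frac{\tau_i}{\tau_{i-1}}-1\ge-\frac1{i+1}.\tag{9}$$

**Choice of time scales.** Put
$$k=\lceil K\log\rho\rceil,\qquad w=3k^2,\qquad p=12w^2,\qquad P=p+w,$$
where $K$ is a large constant depending only on $\kappa$. Until the last step, the constants $c$ do not depend on $K$.

Let $\ell\ge p\tau^*$ satisfy $t_0+\ell<T$. If there is no such $\ell$, the proposition already holds. By (9), for $i\ge p$,
$$\int_{t_0}^{t_0+\ell}|\dot\tau_i|\le\tau^*+\frac{2\ell}p\le\frac{3\ell}p .$$
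By Markov's inequality, the set
$$G=\Big\{t\in[t_0,t_0+\ell]:\ \sum_{i=p+1}^P|\dot\tau_i(t)|\le\frac1{2w}\Big\}$$
has measure at least $\ell/2$. On $G$, the identity in (9) gives $|\log(\tau_i/\tau_p)|\le1/w$ for $p\le i\le P$.

We split $G$ into the sets
$$G_\tau=\{t\in G:\tau\le\tau_p(t)<e^{1/w}\tau\},\qquad\tau\in\{e^{j/w}:j\in\mathbb Z\},\quad\tau\le\tau^* .$$
On $G_\tau$ we have
$$e^{-2}\le\frac{m_i}{\tau^{i-p}m_p}\le e^2\qquad(p\le i\le P).\tag{10}$$

**Normalized moments.** Fix $\tau$. Introduce the seminorm $|U|_A=\langle AU,U\rangle^{1/2}$ and the Hilbert norm $\|U\|=(|U|^2+\tau^2|U|_A^2)^{1/2}$. As in (4), $\langle\xi_\infty,U\rangle$ is at most $\rho|U|$ and at most $\sqrt\kappa\rho|U|_A$. Thus
$$\langle\xi_\infty,U\rangle\le\frac{c\rho}{1+\tau}\|U\|\qquad(U\in H).\tag{11}$$

For $t\in G_\tau$ and $1\le q\le k^2$, set
$$U_q(t)=\frac{V_{p+2q}(t)}{\tau^{2q}m_p(t)} .$$
We claim that
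$$\langle\xi_\infty,U_q(t)\rangle\ge\tfrac12e^{-2},\qquad\|U_q(t)\|\le c\beta,\qquad\text{where }\beta=\min(1+\tau,\log\rho).\tag{12}$$
The first inequality follows from (10), because $\langle\xi_\infty,v\rangle=\Phi(v)-\langle\eta,v\rangle\ge|v|/2$ after time $t_0$.

For the second, (10) gives $|U_q|_A\le|U_q|\le e^2$. Moreover, $V_i(t)=-\int_0^\infty\phi_{i-1}(s)y(t+s)\,ds$ and $|y|_A\le\sqrt\kappa D$. Integrating Proposition 1(iv) repeatedly, we obtain $|V_i|_A\le c\,m_{i-1}\log\rho$. By (10), this gives $\tau|U_q|_A\le c\log\rho$, which proves (12).

**A sign condition for distant times.** Let $t\in G_\tau$, $1\le q<k^2$ and $i=p+2q$. Define
$$Z_q(t)=\frac1{\tau^{2q}m_p(t)}\int_0^\infty\phi_{i+1}(s)\,\eta(t+s)\,ds .$$
Insert $\eta=-\dot v-Ay-(\nabla g(y)-Ay)$ and integrate by parts. The integral equals $V_i+AV_{i+2}$, up to a vector of norm at most $\varepsilon m_{i+2}$. Therefore
$$|Z_q-U_q-\tau^2AU_{q+1}|\le e^2\varepsilon\tau^2.\tag{13}$$

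Put $R=2P\tau$. We claim that, for $K$ large enough,
$$\langle Z_q(t),U_{q'}(t')\rangle\le2^{-k}\qquad\text{if }t'\in G_\tau,\quad t'\ge t+R,\quad1\le q'\le k^2.\tag{14}$$

For almost all $s\ge0$ and $t''\ge t+R$, we have
$$\langle\eta(t+s),v(t'')\rangle\le\omega(t+\max(s,R))\,|v(t'')| .$$
This follows from (2) when $s\le R$, and from the Cauchy–Schwarz inequality when $s\ge R$.

For $s\ge R$, apply Proposition 1(iii) with $h=s/(2P)\ge\tau$. Since $\phi_P(u)\sigma(t+u)\le m_P(t)$ for all $u>0$, and $(1-1/P)^{-P}\le4$, we get
$$\omega(t+s)\le10(1+\tau^{-2})\,\sigma(t+s-s/P)\le40(1+\tau^{-2})\,P!\,m_P(t)\,s^{-P}.$$
Since $P-i\ge k^2+2$, we also have
$$\int_0^\infty\phi_{i+1}(s)\max(s,R)^{-P}ds\le\frac{2R^{i+2-P}}{(i+1)!}.$$
Combining these bounds with (10) and $P!/(i+1)!\le P^{P-i}$ gives
$$\langle Z_q(t),v(t'')\rangle\le c(1+\tau^{-2})R^2\Big(\frac{P\tau}R\Big)^{P-i}|v(t'')|\le cP^2(1+\tau^2)2^{-k^2}|v(t'')| .$$
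Now integrate over $t''\ge t'$ against the weight defining $U_{q'}(t')$. By (10), the left side of (14) is at most $ck^8(1+\tau^*)^22^{-k^2}$. This is at most $2^{-k}$ for large $K$, which proves (14).

**Counting separated times.** Let $t_1<\dots<t_N$ be points of $G_\tau$ with gaps at least $R$, where $N=2^l$ and $0\le l\le k-1$. Let $\mathcal M$ be the averaging operator
$$(\mathcal MU)_q=\frac1k(U_q+\dots+U_{q+k-1}).$$
For a dyadic block $I\subset\{1,\dots,N\}$ of size $2^j$, put
$$W^I=\mathcal M^j\sum_{a\in I}U(t_a).$$
Let $b_j$ be the maximum of $\|W^I_q\|$ over all such blocks and all $1\le q\le k^2-jk$. By (12), $b_0\le c\beta$.

Take a block $I$ of size $2^{j+1}$, with earlier half $I'$ and later half $I''$. Let $1\le q\le k^2-(j+1)k$, and set
$$X=(\mathcal MW^{I'})_q,\qquad X^+=(\mathcal MW^{I'})_{q+1},\qquad Y=(\mathcal MW^{I''})_q .$$
Then $W^I_q=X+Y$, with $\|X\|\le b_j$ and $\|Y\|\le b_j$. The averaging makes the shift small:
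$$\|X^+-X\|=\frac1k\|W^{I'}_{q+k}-W^{I'}_q\|\le\frac{2b_j}k .$$

Sum (14) over the $4^j$ pairs in $I'\times I''$, and apply $\mathcal M^{j+1}$ in each of the two indices. With (13), this gives
$$\langle X+\tau^2AX^+,Y\rangle\le4^j2^{-k}+2^je^2\varepsilon\tau^2|Y|\le4^j2^{-k}+c\,2^j\varepsilon\tau b_j .$$
The last step uses $\tau|Y|\le\sqrt\kappa\|Y\|$, which holds whenever $\varepsilon\ne0$. Replacing $X^+$ by $X$ changes the left side by at most $2b_j^2/k$. It then becomes the scalar product of $X$ and $Y$ for $\|\cdot\|$. Hence
$$b_{j+1}^2\le2(1+2/k)b_j^2+2\cdot4^j2^{-k}+c\,2^j\varepsilon\tau b_j .$$

For $a_j=\max(1,2^{-j/2}b_j)$, this implies
$$a_{j+1}\le(1+1/k+2^{j-k})a_j+c\,2^{j/2}\varepsilon\tau .$$
The product of the factors $1+1/k+2^{j-k}$ over $j<l$ is at most $e^2$. Therefore $b_l\le c(\beta\sqrt N+\varepsilon\tau N)$.

Apply (11) and (12) to $W_1^{\{1,\dots,N\}}$. We obtain
$$N\le c\,\nu\sqrt N+c\,\varepsilon\rho N,\qquad\text{where }\nu=\frac{\rho\beta}{1+\tau}\le\rho .$$
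Choose $\varepsilon_0$ so small that the last term is at most $N/2$. Then $N\le c_1\nu^2$, where $c_1$ depends only on $\kappa$.

Now fix $K$ so large that we also have $2^{k-1}>c_1\rho^2$. Then $G_\tau$ cannot contain $2^{k-1}$ points with gaps at least $R$. Rounding down to a power of $2$, we conclude that every subset of $G_\tau$ with such gaps has at most $2c_1\nu^2$ points.

**Conclusion.** The intervals of radius $R$ centred at the points of a maximal such subset cover $G_\tau$. Thus
$$\operatorname{meas}G_\tau\le4c_1\nu^2R\le cP\rho^2\min\Big(\tau,\frac{\log^2\rho}\tau\Big).$$
The values of $\tau$ form a geometric progression of ratio $e^{1/w}$. Summing over them gives
$$\ell/2\le\operatorname{meas}G\le cPw\rho^2\log\rho\le c\rho^2\log^7\rho .$$
This holds for every $\ell\ge p\tau^*$ with $t_0+\ell<T$. Since $p\tau^*\le c\rho\log^5\rho$, Proposition 3 follows. $\square$

## References

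- S. Adly, Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization, arXiv:2608.22612 (2026).
- S. Adly, H. Attouch, Finite-time stabilization of continuous inertial dynamics combining dry friction with Hessian-driven damping, *J. Convex Anal.*, vol. 28 (2021), 281–310.
- S. Adly, H. Attouch, A. Cabot, Finite time stabilization of nonlinear oscillators subject to dry friction, in *Nonsmooth Mechanics and Analysis*, Adv. Mech. Math., vol. 12, Springer (2006), 289–304.
- B. Baji, A. Cabot, J. I. Díaz, Asymptotics for some nonlinear damped wave equation: finite time convergence versus exponential decay results, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24 (2007), 1009–1028.
- H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
- A. Cabot, Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results, *Trans. Amer. Math. Soc.*, vol. 360 (2008), 103–121.
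- J. Cheeger, A. Naber, Lower bounds on Ricci curvature and quantitative behavior of singular sets, *Invent. Math.*, vol. 191 (2013), 321–339.
- J. I. Díaz, V. Millot, Coulomb friction and oscillation: stabilization in finite time for a system of damped oscillators, *XVIII CEDYA / VIII CMA*, Tarragona, 2003.
- B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, vol. 10 (1960), 1257–1261.
- A. Haraux, A sharp lower bound for the stopping time of the string with dry friction, arXiv:2612.22629 (2026).
- R. C. James, Super-reflexive spaces with bases, *Pacific J. Math.*, vol. 41 (1972), 409–419.
- T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.*, vol. 6 (1954), 393–404.
- A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Sympos. Math. Theory of Automata*, vol. 12 (1962), 615–622.
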